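# Folding Euclidean space into a Riemannian manifold: lower bounds for non-convex optimization and the optimality of variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for non-convex Riemannian optimization are usually called optimal when they agree with Euclidean lower bounds. However, most Euclidean hard instances have diameters that diverge with the sample size or the accuracy, so they do not fit in a sphere, a Grassmann manifold of fixed rank, or a fixed neighbourhood. We close this gap with a black-box reduction. Every bounded smooth objective on $\mathbb R^d$ can be folded into a ball of fixed radius in any manifold of bounded geometry and sufficiently high dimension. One query on the manifold costs one Euclidean query, averages are preserved, and the constants do not depend on the dimension or the accuracy. On all such manifolds we obtain the lower bounds $\sqrt n\,\epsilon^{-2}$ for finite sums with $n\lesssim\epsilon^{-2}$, $\epsilon^{-3}$ for online variance reduction, $\epsilon^{-4}$ for bounded variance alone, and $\epsilon^{-(p+1)/p}$ for methods of order $p$. They hold for arbitrary randomized algorithms. On Grassmann manifolds we also find the sharp dependence on the rank.

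**Index Terms:** Riemannian optimization; non-convex optimization; variance reduction; oracle complexity; lower bounds.

## I. Introduction

Let $\mathcal M$ be a complete Riemannian manifold. We study the problem

$$
\min_{x\in\mathcal M}F(x):=\frac1n\sum_{i=1}^nF_i(x),\tag{1}
$$

with smooth non-convex components. In the online version, indices can only be sampled and $n$ may be infinite. The goal is a point where the gradient has norm at most $\epsilon$, given a smoothness constant $L$, an initial gap $\Delta$ and a gradient variance $\sigma^2$.

Variance reduction for (1) includes R-SVRG [2], R-SRG [3] and R-SPIDER [4], [5]. Han and Gao [1] asked whether these methods can be improved, and proposed adapting the batch size. They also showed that R-SRG needs $\mathcal O(n+\sqrt nL\Delta/\epsilon^2)$ component gradients, or $\mathcal O(\sigma L\Delta/\epsilon^3)$ online for small $\epsilon$, with no curvature factor. They describe this as near-optimal by comparison with a Euclidean lower bound [6]. Such comparisons, with [6]–[9], are standard for stochastic methods [10] and for deterministic methods of every order [11]–[13].

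The comparison leaves a gap. The usual hard instance for variance reduction is a chain of $T\asymp L\Delta/(\sqrt n\epsilon^2)$ coordinates, each of size $\lambda\asymp\sqrt n\epsilon/L$. Its diameter is

$$\lambda\sqrt T\asymp n^{1/4}\sqrt{\Delta/L}.$$

Online, $n\asymp\sigma^2/\epsilon^2$ and the diameter grows like $\epsilon^{-1/2}$. For methods of order $p$ it grows like $\epsilon^{-(p-1)/(2p)}$. In contrast, the analysis in [1] takes place in a fixed neighbourhood, and two of its three applications are on a compact manifold. The part of the chain that fits in a ball of radius $r$ gives only $\Omega(L^2r^2/\epsilon^2)$, with no dependence on $n$. The Euclidean results therefore leave room for polynomially faster Riemannian methods.

Lower bounds designed for manifolds have mostly concerned geodesically convex problems in negative curvature [14]–[17]. Criscitiello and Boumal [15] also transfer Euclidean convex bounds to very small balls. Carmon *et al.* [9] treat a bounded distance to a minimizer, but this does not confine the rest of the instance. We know of no published reduction that transfers non-convex lower bounds at a fixed radius.

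Our **main contributions** are the following.

- We fold bounded Euclidean objectives into any high-dimensional manifold of bounded geometry (Theorem 1). The reduction does not inspect the objective, and it works for derivatives of any order.
- For exact oracles, we remove the boundedness requirement. Every Riemannian algorithm then yields a Euclidean algorithm with the same number of queries (Corollary 1.1).
- We give a second folding in which every approximate stationary point of a geodesic ball can be decoded, whatever its function value (Theorem 2). On spheres, Stiefel manifolds and positive definite matrices, this extends to the whole manifold.
- We derive the lower bounds in Table I (Theorem 3). In particular, neither batch size adaptation nor any other technique improves the worst-case rate of R-SRG in these regimes.
- We determine the complexity on Grassmann manifolds of every rank, up to absolute constants (Corollary 3.1).

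**Table I.** Complexities on high-dimensional manifolds of bounded geometry, with $L,\Delta,\sigma$ fixed.

| Setting | Riemannian upper bound | Lower bound (this work) |
|---|---|---|
| Finite sum, $n\lesssim\epsilon^{-2}$ | $\mathcal O(\sqrt n\,\epsilon^{-2})$ [1], [4], [5] | $\Omega(\sqrt n\,\epsilon^{-2})$ |
| Online, average smooth | $\mathcal O(\epsilon^{-3})$ [1], [4], [5] | $\Omega(\epsilon^{-3})$ |
| Online, bounded variance only | $\mathcal O(\epsilon^{-4})$ [18] | $\Omega(\epsilon^{-4})$ |
| Exact derivatives of order $p$ | $\mathcal O(\epsilon^{-(p+1)/p})$ [11]–[13] | $\Omega(\epsilon^{-(p+1)/p})$ |
| Exact gradients, Lipschitz Hessian | $\tilde{\mathcal O}(\epsilon^{-7/4})$ [19] | $\Omega(\epsilon^{-7/4})$, using [20] |

## II. Preliminaries

We write $\mathrm{Exp}$ for the exponential map, $\operatorname{grad}$ for the Riemannian gradient, $\nabla^j$ for the $j$-th covariant derivative and $\mathrm{Riem}$ for the curvature tensor. Euclidean derivatives are written $\mathrm D^j$, and $\nabla f$ is a Euclidean gradient. All tensor norms are operator norms of multilinear maps. The product and chain rules therefore give estimates that do not depend on the dimension.

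We fix an order of smoothness $q\ge2$. A bound on the $q$-th derivative of an objective may be read as a Lipschitz bound on the preceding derivative. The letters $c$ and $C$ denote small and large positive constants, which may change between occurrences. They depend only on $q$ and on the constant $A$ in Assumption 2. The symbol $\mathbb E_i$ denotes the average over components.

## III. Overview of the construction

Shrinking a large instance increases its smoothness constant, so we coil it instead. We map a huge Euclidean ball into a unit sphere of higher dimension, keeping lengths of curves up to a constant factor and keeping distant points apart. The image has a tubular neighbourhood of constant width. We copy the objective along this tube and lower the tube into a well. Every direction of the original space lifts to a direction along which the depth of the well hardly changes. A small gradient in the well therefore forces a small gradient in the original problem.

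Outside the well the function is constant. The second construction removes this plateau by using the radial coordinate to deform a linear function into the well.

The coiling map uses Fourier features, as in Rahimi and Recht [21]. Fitting a long path into a bounded set while keeping its parts separated is familiar from lower bounds for fixed points [22], [23]. Extending an objective off a submanifold with a penalty is used for algorithms in [24]. The Euclidean chain in Section VII is adapted from [8], [9].

## IV. Assumptions and definitions

Fix a point $o\in\mathcal M$ and a length $r>0$.

**Assumption 1 (Bounded geometry).** The injectivity radius at $o$ is at least $r$, and $\|\nabla^j\mathrm{Riem}\|\le r^{-2-j}$ on $B(o,r)$ for $0\le j\le q$. In this case we set $D:=\dim\mathcal M$.

Spheres, hyperbolic spaces, Grassmann manifolds and positive definite matrices with the affine-invariant metric are symmetric spaces with uniformly bounded curvature and injectivity radius bounded below. They satisfy Assumption 1 with an absolute constant $r$ in every dimension. Our first reduction needs only the following weaker condition.

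**Assumption 2 (A window of dimension $D$).** There are an open set $U\ni o$, a smooth map $\chi:U\to\mathbb R^D$ and a smooth $\omega:\mathcal M\to[0,1]$ supported in $U$, with $\chi(o)=0$ and $\omega(o)=1$, such that:

- (2.1) $\|\nabla^j\chi\|,\|\nabla^j\omega\|\le Ar^{-j}$ for $1\le j\le q$.
- (2.2) If $x\in\operatorname{supp}\omega$, $\|\chi(x)\|\le3$ and $w\in\mathbb R^D$, then some $\xi\in T_x\mathcal M$ satisfies $d\chi(\xi)=w$, $d\omega(\xi)=0$ and $\|\xi\|\le Ar\|w\|$.

**Lemma 1 (Windows).**

(i) *Under Assumption 1, there is a constant $C_0$ such that $\chi=(C_0/r)\mathrm{Exp}_o^{-1}$ is a chart onto the ball of radius $10$. It satisfies $\|(d\chi)^{-1}\|\le Cr$ and $\|\nabla^j\chi\|\le Cr^{-j}$ for $1\le j\le q$. Hence Assumption 2 holds, with $A$ depending only on $q$.*

(ii) *If $\ell\ge(D+1)k$, the Grassmann manifold $\mathcal G(k,\ell)$ of $k$-planes in $\mathbb R^\ell$ satisfies Assumption 2 with $q=2$, $r=\sqrt k$ and an absolute constant $A$.*

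**Definition 1 (Solutions and queries).** Let $x_0$ be the starting point, with $F(x_0)-\inf F\le\Delta$. An *$\epsilon$-solution* is a point with $\|\operatorname{grad}F(x)\|\le\epsilon$. It is *admissible* if also $F(x)\le F(x_0)+20\Delta$. An incremental first-order (IFO) query $(i,x)$ returns $F_i(x)$ and $\operatorname{grad}F_i(x)$. Algorithms may be randomized, know $\mathcal M$ completely, and may query anywhere. They must succeed with probability at least $1/2$.

Descent methods return admissible points, and Appendix E shows that R-SRG does so with good probability. The criterion $\mathbb E\|\operatorname{grad}F(x)\|\le\epsilon$ of [1] gives a $2\epsilon$-solution by Markov's inequality.

## V. The folding theorem

We begin with the geometric ingredient. Its constants do not depend on the radius $R$ or the dimension $d$.

**Lemma 2 (Coiling a ball).** *Let $R\ge4$ and $D\ge Cd^{2q+5}\log R$. There are a constant $\tau\in(0,1)$ and a smooth map $\Phi$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^D$ with the following properties.*

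(i) *$\|\mathrm D\Phi(y)v\|=\kappa\|v\|$ for a fixed $\kappa\in[1/2,1]$.*

(ii) *For $z$ in the tube $\mathcal T:=\{z:\operatorname{dist}(z,\Phi(B_R))<\tau\}$, the function $\|z-\Phi(y)\|^2$ has a unique minimizer $y=\Pi(z)$ over $\bar B_{2R}$. The map $\Pi$ and the minimum value $W(z)$ are smooth, and their derivatives of orders $1,\dots,q+1$ are bounded by $C$.*

(iii) *The vector $\nu=z-\Phi(y)$ is orthogonal to the range of $\mathrm D\Phi(y)$. Moreover, $\nabla W=2\nu$ and $\mathrm D\Pi=H^{-1}\mathrm D\Phi(y)^{\top}$, where $\frac18I\preceq H\preceq2I$.*

**Theorem 1 (Folding).** *Let $\beta>0$ and $0<\epsilon\le\beta/(4r)$. Suppose Assumption 2 holds with*

$$D\ge Cd^{2q+5}\log\frac{\beta}{\epsilon r}.\tag{2}$$

*Then there are a smooth $a:\mathcal M\to[0,1]$ and a smooth map $\pi$ from a neighbourhood of $\operatorname{supp}a$ to $\mathbb R^d$, with $\|\pi\|\le\beta/\epsilon$ on $\operatorname{supp}a$, such that the following hold.*

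(i) *For every $f:\mathbb R^d\to\mathbb R$ of class $C^j$, $0\le j\le q$,*

$$\|\nabla^j(a\cdot f\circ\pi)(x)\|\le C\sum_{l=0}^jr^{l-j}\|\mathrm D^lf(\pi(x))\|.\tag{3}$$

(ii) *Let $f$ be $C^1$ with $|f|\le\beta/4$, and put*

$$F:=a\cdot(f\circ\pi-\beta).\tag{4}$$

*Then $F(o)-\inf F\le f(0)-\inf f$. If $F(x)\le F(o)+\beta/4$ and $\|\operatorname{grad}F(x)\|\le\epsilon$, then $a(x)>0$, and $y=\pi(x)$ satisfies*

$$\|\nabla f(y)\|\le C\epsilon,\qquad f(y)-f(0)\le F(x)-F(o).$$

The maps $a$ and $\pi$ do not depend on $f$. The derivatives of $F$ at $x$, up to any order, are therefore known affine functions of those of $f$ at the single point $\pi(x)$. Also, (4) commutes with averages. Thus finite sums remain finite sums and unbiased estimators remain unbiased. Since (3) is pointwise, it controls individual, mean-square and other moment bounds in the same way.

**Corollary 1.1 (Transfer for exact oracles).** *In the setting of Theorem 1, let $\Delta\le\beta/200$. Consider an oracle that returns the value and the derivatives up to a fixed order. Suppose an algorithm started at $o$ finds an admissible $\epsilon$-solution in $Q$ queries for every $F$ with gap at most $\Delta$ and $\|\nabla^jF\|\le C\beta r^{-j}$, $1\le j\le q$. Then some algorithm finds an admissible $C\epsilon$-solution in $Q$ queries for every $f$ on $\mathbb R^d$ with*

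$$f(0)-\inf f\le\Delta,\qquad\|\mathrm D^jf\|\le\beta r^{-j}\quad(2\le j\le q).$$

*The reduction is deterministic and preserves the number of adaptive rounds.*

The lemmas are proved in Appendix A, and the theorem and corollary in Appendix B. The corollary needs no information about hard instances, so it applies to any lower bound for these Euclidean classes. For example, Zhang *et al.* [20] show that randomized first-order methods need $\Omega(\epsilon^{-7/4})$ queries in high dimension, for a fixed gap and fixed Lipschitz constants of the gradient and Hessian. Taking $q=3$ gives the same bound for admissible solutions on manifolds of bounded geometry and high enough dimension. This matches the exponent of the accelerated method in [19].

## VI. Folding without a condition on the function value

Theorem 1 decodes only points inside the well. The next result removes this restriction, at the cost of a quadratic regularizer in the Euclidean problem.

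**Theorem 2 (Decoding every stationary point).** *Suppose Assumption 1 and (2) hold, and let $0<\epsilon\le G\le c\beta/r$. There are a ball $\mathcal X=B(o,cr)$, smooth functions $h,a$ on $\mathcal M$, a map $\pi$, and a number $0<\mu\le CG^2/\beta$ with the following properties.*

(i) *$|a|\le1$, $\|\pi\|\le\beta/\epsilon$ on $\operatorname{supp}a$, and (3) holds. The function $h$ attains its minimum in $\mathcal X$, and $\|\nabla^jh\|\le Cr^{-j}$ for $1\le j\le q$.*

(ii) *Let $f$ be $C^1$ with $|f|\le c\beta$ and $\|\nabla f\|\le G$, and put $F:=\beta h+a\cdot f\circ\pi$. Every $\epsilon$-solution $x\in\mathcal X$ has $a(x)\ne0$, and $y=\pi(x)$ satisfies*

$$\|\nabla f(y)+\mu y\|\le C\epsilon.$$

*On unit spheres and Stiefel manifolds, the conclusions hold with $\mathcal X=\mathcal M$ and an absolute constant $r$, where $D$ is the number of rows minus one. For $q=2$, one may also take $\mathcal X=\mathcal M$ on Hadamard manifolds that satisfy Assumption 1 and have sectional curvature at least $-r^{-2}$.*

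The proof is in Appendix C. Starting from a minimizer of $h$, which does not depend on $f$, the gap of $F$ is at most $2\sup|f|$. The ball $\mathcal X$ plays the role of the neighbourhood that contains the iterates in [1].

## VII. Optimality of Riemannian variance reduction

We consider three classes. In the first two, $\mathbb E_i\|\operatorname{grad}F_i-\operatorname{grad}F\|^2\le\sigma^2$, the oracle is the IFO, and $p=1$.

- **(a) Average smoothness:** $\mathbb E_i\|\nabla^2F_i\|^2\le L^2$.
- **(b) Bounded variance only:** $\|\nabla^2F\|\le L$.
- **(c) Order $p$:** $n=1$, $\|\nabla^{p+1}F\|\le L$, and a query returns all derivatives of $F$.

Condition (a) implies the mean-square Lipschitz bound along geodesics that the proofs in [1] use. Define

$$N:=\max\Big\{1,\min\Big\{n,\frac{\sigma^2}{\epsilon^2},\frac{L^2r^2}{\epsilon^2}\Big\}\Big\},\qquad N':=\max\Big\{1,\min\Big\{n,\frac{\sigma^2}{\epsilon^2}\Big\}\Big\}.$$

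**Theorem 3 (Lower bounds).** *Let $q=p+1$, $\Delta\le cLr^{p+1}$ and $\epsilon\le c\Delta/r$. Suppose Assumption 2 holds, with $D$ at least a polynomial in $N'$ and $Lr^p/\epsilon$ that depends only on $q$ and $A$. Then finding an admissible $\epsilon$-solution requires*

$$\text{(a)}\ \ \Omega\Big(\frac{\sqrt N\,L\Delta}{\epsilon^2}\Big),\qquad\text{(b)}\ \ \Omega\Big(\frac{N'L\Delta}{\epsilon^2}\Big),\qquad\text{(c)}\ \ \Omega\Big(\frac{L^{1/p}\Delta}{\epsilon^{(p+1)/p}}\Big)$$

*queries. Bounds (a) and (b) hold online with $n=\infty$, even if samples can be reused. On the manifolds of Theorem 2, the same bounds hold for finding any $\epsilon$-solution in $\mathcal X$, from a suitable known starting point.*

**Corollary 3.1 (Tight complexity).** *Consider admissible solutions for class (a), under the hypotheses of Theorem 3.*

(i) *If $\min\{\sqrt n\,\epsilon,\sigma\}\le Lr$, the IFO complexity is $\Theta(\sqrt NL\Delta/\epsilon^2)$.*

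(ii) *On $\mathcal G(k,\ell)$, let $\Delta\le ckL$ and $\epsilon\le c\Delta/\sqrt k$, and let $\ell/k$ exceed the polynomial in Theorem 3 by at least one. For all $n$ and all $\sigma\ge\epsilon$, the IFO complexity is*

$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{\sqrt n,\ \frac\sigma\epsilon,\ \frac{L\sqrt k}{\epsilon}\Big\}\Big).$$

*In both cases R-SRG, with the exponential map and parallel transport, attains the bound.*

The proofs are in Appendices D and E. Some restriction on $\Delta$ is unavoidable. On $\mathcal G(k,\ell)$, whose diameter is at most $\pi\sqrt k/2$, no function in class (a) has a gap above $\pi^2kL/8$. The condition $\Delta\le ckL$ thus covers the possible gaps up to a constant factor. The usual additive term $N$ does not appear because it is dominated when $\epsilon\le c\Delta/r$.

The corollary also clarifies the role of batch size. Adaptation can save work on particular instances, as the experiments in [1] show, but it cannot lower these worst-case bounds. On a Grassmann manifold, a reference batch of size $\mathcal O(kL^2/\epsilon^2)$ is always enough, even when no variance bound is given.

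## VIII. Conclusions

Bounded Euclidean problems can be folded into a fixed ball of any high-dimensional manifold of bounded geometry, at no cost in queries. As a result, the standard exponents of non-convex Riemannian optimization cannot be improved by exploiting compactness or bounded curvature. The results require a dimension that grows with the accuracy. For noisy oracles, the reduction requires bounded instances. On general manifolds, including Grassmann manifolds, the output must be admissible or lie in $\mathcal X$. We do not settle whether an arbitrary stationary point can be easier to find there.

---

# Supplementary Material

## Appendix A. Useful lemmas

**Proof of Lemma 1(i).** Scale so that $r=1$, and identify $T_o\mathcal M$ with $\mathbb R^D$. Let $E(z)$ be the orthonormal frame obtained by parallel transport along $t\mapsto\mathrm{Exp}_o(tz)$. Put

$$\theta(z)[v]=E^{-1}d\mathrm{Exp}_o(z)v,\qquad\varpi(z)[v]=E^{-1}\nabla_vE,$$

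and let $K_j(z)$ be $\nabla^j\mathrm{Riem}$ written in this frame. For $\theta_t=t\theta(tz)$ and $\varpi_t=t\varpi(tz)$, Cartan's structure equations read

$$\partial_t\theta_t[v]=v+\varpi_t[v]z,\qquad\partial_t\varpi_t[v]=K_0(tz)(z,\theta_t[v]),\qquad\theta_0=0,\quad\varpi_0=0.$$

Moreover, $\mathrm DK_j[v]=K_{j+1}(\theta[v])-\varpi[v]\cdot K_j$, where $\varpi[v]$ acts on each slot of $K_j$.

Grönwall's inequality bounds $\theta$ and $\varpi$, and gives $\theta=I+\mathcal O(\|z\|^2)$. Suppose their derivatives are bounded up to order $l-1$, where $l\le q$. The last identity then bounds the derivatives of $K_0$ up to order $l$. Differentiating the linear system $l$ times in $z$ and applying Grönwall's inequality bounds the derivatives of $\theta$ and $\varpi$ of order $l$. No traces occur, so the bounds do not depend on $D$.

On $\|z\|\le c$, the singular values of $\theta$ lie in $[1/2,2]$. The Christoffel map is

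$$\Gamma(v,w)=\theta^{-1}\big(\mathrm D\theta[v]w+\varpi[v]\theta w\big).$$

It therefore has bounded derivatives up to order $q-1$, which bounds the covariant derivatives of the coordinate map. Rescaling gives $\chi$. For Assumption 2, take $\omega$ to be a radial cutoff equal to $1$ on $\|\chi\|\le4$ and to $0$ on $\|\chi\|\ge5$. ∎

**Proof of Lemma 1(ii).** Represent a subspace by its orthogonal projector $P$. Choose $\ell\times k$ matrices $E_0,\dots,E_D$ whose columns together are orthonormal, with $E_0$ spanning $o$. Define

$$S_{ij}(P)=\frac1k\operatorname{tr}(E_i^\top PE_j),\qquad S=\begin{pmatrix}s&y^\top\\y&S'\end{pmatrix}.$$

Then $S\succeq0$ and $\operatorname{tr}S\le1$.

A unit-speed geodesic has the form $P(t)=e^{t\Omega}Pe^{-t\Omega}$ with $\|\Omega\|_F=\sqrt2$. Hence $\|\dot P\|_F\le C$, and the nuclear norm of $\ddot P$ is at most $8$. For symmetric $Z$ with $\|Z\|_F=1$, the matrix $\sum Z_{ij}E_iE_j^\top$ has Frobenius norm $\sqrt k$ and operator norm at most $1$. Measuring $S$ in the Frobenius norm, we obtain $\|\nabla S\|\le C/\sqrt k$ and $\|\nabla^2S\|\le C/k$.

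Set $\chi=30y$ and $\omega=\omega_1(\operatorname{tr}S^2)\,\omega_2(s)$. Here the cutoff $\omega_1$ vanishes below $0.9$ and has $\omega_1(1)=1$, while $\omega_2$ vanishes below $1/3$ and equals $1$ above $2/3$. This gives (2.1).

At a point considered in (2.2),

$$0.9\le\operatorname{tr}S^2\le s^2+(1-s)^2+0.02,\qquad s\ge1/3.$$

Thus $s\ge0.9$, so $\omega_2$ is locally constant and $sI-S'\succeq0.8I$. Rotate $P$ using the generator $\sum_{i\ge1}v_i(E_iE_0^\top-E_0E_i^\top)$. The velocity $\xi$ has norm at most $C\sqrt k\|v\|$. This rotation conjugates $S$ by an orthogonal matrix, so $d\omega(\xi)=0$. It also gives $\dot y=(sI-S')v$. Solving for $v$ proves (2.2). ∎

**Proof of Lemma 2.** By Carathéodory's theorem, some distribution $(p_s)$ on $\{\pm1\}^d$ has at most $(d+1)^{2q+4}$ atoms and shares the moments of the uniform distribution up to degree $2q+4$. Hence

$$\mathbb E\langle s,v\rangle^2=\|v\|^2,\qquad\mathbb E\langle s,v\rangle^{2j}\le(2j-1)!!\,\|v\|^{2j}\quad(j\le q+2).$$

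The Paley–Zygmund inequality gives $\mathbb P(|\langle s,v\rangle|\ge\|v\|/2)\ge3/16$.

Next, there are $t_1,\dots,t_J\in[1/2,1]$, with $J\le C\log(Rd)$, such that

$$\frac1J\sum_l(1-\cos t_l\alpha)\ge c\min\{1,\alpha^2\}\qquad\text{for }|\alpha|\le4R\sqrt d.$$

For $|\alpha|\le1$ any choice works. For $|\alpha|\ge1$, draw the $t_l$ independently and uniformly. The expectation of the left side is then bounded below by an absolute constant. The left side is $1$-Lipschitz in $\alpha$, so Hoeffding's inequality on a net of constant spacing gives the claim.

Define

$$\Phi(y)=\Big(\sqrt{p_s/J}\;e^{\mathrm it_l\langle s,y\rangle}\Big)_{s,l},$$

viewed as a real vector and padded with zeros. Then $\|\Phi\|=1$, and (i) holds with $\kappa^2=J^{-1}\sum t_l^2$. Hölder's inequality gives $\|\mathrm D^j\Phi\|\le C$ for $j\le q+2$. For $y,y'\in\bar B_{2R}$,

$$\|\Phi(y)-\Phi(y')\|^2\ge c\,\mathbb E\min\{1,\langle s,y-y'\rangle^2\}\ge c\min\{1,\|y-y'\|^2\}.\tag{5}$$

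Let $\|z-\Phi(y_1)\|<\tau$ with $y_1\in B_R$. For small $\tau$, (5) places every minimizer within $C\tau$ of $y_1$, in the interior of $\bar B_{2R}$. On that small ball, the Hessian of $\frac12\|z-\Phi(y)\|^2$ is

$$H=\kappa^2I-\langle z-\Phi(y),\mathrm D^2\Phi(y)\rangle,$$

which lies between $I/8$ and $2I$. The minimizer is therefore unique, depends continuously on $z$, and solves $\mathrm D\Phi(y)^\top(z-\Phi(y))=0$. The implicit function theorem gives smoothness and (iii). Repeated differentiation of the formulas in (iii) gives the bounds in (ii). ∎

We use the following notation in the next two appendices. Put $z_*=\Phi(0)$ and $\langle y\rangle=\sqrt{1+\|y\|^2}$. For $\varrho\in\{1,R\}$, define on $\mathcal T$

$$u_\varrho(z)=\frac{W(z)}{\tau^2}+\frac{\langle\Pi(z)\rangle-1}{\varrho}.$$

The derivatives of $u_\varrho$ of orders $1,\dots,q+1$ are bounded by $C$. On $\{u_\varrho\le1/2\}$ we have $W\le\tau^2/2$ and $\|\Pi\|\le R/2+1<R$, so this set is a compact subset of $\mathcal T$.

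Fix a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Then $\varphi(u_R)$ extends by zero to a smooth function on $\mathbb R^D$.

## Appendix B. Proofs for the folding theorem

**Proof of Theorem 1.** Take $R=\beta/(\epsilon r)$. With $z=z_*+\chi(x)$, define

$$a(x)=\omega(x)\varphi(u_R(z)),\qquad\pi(x)=r\,\Pi(z).$$

Then $a(o)=1$ and $\pi(o)=0$. On $\operatorname{supp}a$ we have $\|\pi\|\le Rr=\beta/\epsilon$ and $\|\chi\|\le2+\tau\le3$. Lemma 2 and (2.1) give $\|\nabla^ja\|\le Cr^{-j}$ and $\|\nabla^j\pi\|\le Cr^{1-j}$ for $1\le j\le q$. The product and chain rules now give (3).

Since $f-\beta<0$ and $0\le a\le1$, we have $F\ge f\circ\pi-\beta$ on $\operatorname{supp}a$, and $F\ge\inf f-\beta$ everywhere. Together with $F(o)=f(0)-\beta$, this proves both statements about function values.

If $F(x)\le F(o)+\beta/4$, then $F(x)\le-\beta/2$. As $|f-\beta|\le5\beta/4$, it follows that $a(x)\ge2/5$.

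Fix a unit vector $v\in\mathbb R^d$ and set $w=\kappa^{-2}\mathrm D\Phi(\Pi(z))Hv$. By Lemma 2,

$$\mathrm D\Pi[w]=v,\qquad\mathrm DW[w]=0,\qquad\|w\|\le C.$$

In particular, $|\mathrm Du_R[w]|\le1/R$. Lift $w$ to $\xi$ by (2.2). Then $\|\xi\|\le Cr$, $d\pi(\xi)=rv$ and $|da(\xi)|\le C/R$. Therefore

$$\tfrac25r\,|\langle\nabla f(\pi(x)),v\rangle|\le|dF(\xi)|+\frac{C\beta}R\le Cr\epsilon.$$

Maximizing over $v$ completes the proof. ∎

**Proof of Corollary 1.1.** Choose a smooth nondecreasing $\phi\le1/4$, with $\phi(t)=t$ for $t\le1/8$ and $\phi$ constant for $t\ge1/4$. We take the initial value $f(0)$ as known; otherwise it costs one more query. Set

$$\tilde f=\beta\,\phi\big((f-f(0))/\beta\big).$$

Then $|\tilde f|\le\beta/4$, and its gap is at most $\Delta$. Wherever $f\le f(0)+\beta/4$, smoothness gives

$$\|\nabla f\|^2\le2\beta r^{-2}(f-\inf f)\le\beta^2r^{-2}.$$

Hence $\|\mathrm D^j\tilde f\|\le C\beta r^{-j}$ for $0\le j\le q$.

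Run the given algorithm on the folding of $\tilde f$, which lies in its class by (3). Each query needs at most one query to $f$. By Theorem 1, an admissible output gives a point $y$ with $\|\nabla\tilde f(y)\|\le C\epsilon$ and $\tilde f(y)\le20\Delta<\beta/8$. Near such a point, $\tilde f=f-f(0)$. ∎

## Appendix C. Proof of Theorem 2

Scale so that $r=\beta=1$. We choose small constants $\delta$, $c_1$ and $c_2$ in this order, and then the constant $c$ of the hypotheses. Set

$$R=c_1/\epsilon,\qquad\rho=c_2/G,\qquad\mu=\delta/\rho^2.$$

The hypotheses then give $R\ge4$ and $1\le\rho\le\delta R$.

**Step 1: Confinement.** Let $k_1$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $k_2$ be smooth and nondecreasing, equal to $t^2/2$ on $[0,2]$, and constant on $[3,\infty)$. Put

$$\hat f(y)=k_1(\|y\|/\rho)f(y)+\delta k_2(\|y\|/\rho).$$

For $\rho\le\|y\|\le2\rho$, its radial derivative is at least $(\delta-c_2-C\sup|f|)/\rho\ge0$. Thus $|\hat f|\le C\delta$, and

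$$\langle\nabla\hat f(y),y\rangle\ge0\ \ \text{if }\|y\|\ge\rho,\qquad\nabla\hat f(y)=\nabla f(y)+\mu y\ \ \text{if }\|y\|<\rho.\tag{6}$$

**Step 2: Three compatible wells.** Let $z$ range over the unit sphere. Write $\nabla^S$ for the spherical gradient, and $y=\Pi(z)$. On the tube,

$$\nabla^Su_\varrho=\tau^{-2}\nabla^SW+\varrho^{-1}\mathrm D\Pi^\top y/\langle y\rangle.\tag{7}$$

The range of $\mathrm D\Pi^\top$ is orthogonal to both $\Phi(y)$ and $\nu$, and hence to $z$. So the two terms of (7) are tangent to the sphere and orthogonal to each other. Also, $\|\nabla^SW\|^2=4W-W^2\ge3W$, and $\|z-z_*\|\le\min\{2,\sqrt W+\|y\|\}$. It follows that

$$\|\nabla^Su_\varrho\|\ge c\|z-z_*\|/\varrho,\qquad\langle\nabla^Su_1,\nabla^Su_R\rangle\ge0,\qquad u_1\ge c\|z-z_*\|^2.\tag{8}$$

Along a unit-speed geodesic from $z_*$, the function $g(t)=u_1$ has $g(0)=g'(0)=0$ and a bounded third derivative. Hence $tg'(t)=2g(t)+\mathcal O(t^3)\ge0$ for $t\le c$. So there is a constant $\tau_1\le1/2$ such that $u_1$ is radially nondecreasing at every point of $\{u_1\le\tau_1\}$.

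Choose a smooth $\vartheta$ with $\vartheta(0)=0$, $\vartheta'>0$ on $[0,1)$, and $\vartheta=1$ on $[1,\infty)$. Define

$$P_0=\frac{1-\langle z,z_*\rangle}2,\qquad P_1=\vartheta(u_1/\tau_1),\qquad P_2=\vartheta(4u_R),$$

extending $P_1$ and $P_2$ by $1$ outside the tube. All three functions take values in $[0,1]$, vanish at $z_*$, and have bounded derivatives up to order $q$. By (8) and the choice of $\tau_1$, they have two further properties.

- **(P1)** $\langle\nabla^SP_j,\nabla^SP_{j+1}\rangle\ge0$ for $j=0,1$.
- **(P2)** For each $\eta>0$ there is $c_\eta>0$ such that $\|z-z_*\|\ge\eta$ and $P_j(z)\le1-\eta$ imply $\|\nabla^SP_j\|\ge c_\eta/R$.

**Step 3: The function.** Fix smooth functions $w_0,\dots,w_4$ of $s\ge0$, with values in $[0,1]$, as follows.

- $w_0+w_1+w_2=1$. We have $w_0=1$ on $[0,1]$ and $w_0=0$ on $[2,\infty)$, while $w_2=0$ on $[0,2]$ and $w_2=1$ on $[3,\infty)$.
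- $w_3=0$ on $[0,3]$ and $w_3=1$ on $[4,\infty)$.
- $w_4=1$ on $[0,5]$ and $w_4=0$ on $[6,\infty)$.

Let $\zeta$ be smooth and nondecreasing, zero on $[0,4]$ and constant on $[8,\infty)$, with $\zeta'$ at least a large constant on $[5,7]$. With $P=\sum_{j=0}^2w_j(s)P_j(z)$, define in polar coordinates on $\mathbb R^D$

$$\Psi(sz)=w_4(s)\Big[s(2P-1)+w_3(s)\varphi(u_R(z))\hat f(\Pi(z))\Big]+\zeta(s).$$

For $s\le1$, this is the linear function $-\langle sz,z_*\rangle$, so it is smooth at the origin.

Let $\chi$ be the chart of Lemma 1(i). Set $F=\Psi\circ\chi$, extended by a constant, and $\mathcal X=\{\|\chi\|<7\}$. Then $F=h+a\cdot f\circ\pi$, where $\pi=\Pi(z)$, $a=w_4w_3\varphi(u_R)k_1(\|\pi\|/\rho)$, and $h$ does not depend on $f$. The derivative bounds in (i) follow from the chain rule and $\rho\ge1$. Since $h$ takes negative values in $\mathcal X$ and is positive for $s\ge6$, its minimum lies in $\mathcal X$.

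**Step 4: The stationary points.** At an $\epsilon$-solution in $\mathcal X$,

$$|\partial_s\Psi|+\|\nabla^S\Psi\|\le Cc_1/R.\tag{9}$$

There is no such solution with $s\le1$, where $\|\nabla\Psi\|=1$. There is none with $5\le s\le7$, where $\partial_s\Psi\ge1$ by the choice of $\zeta$.

*The range $1\le s\le3$.* Here $\partial_s\Psi=2P-1+2s\,\partial_sP$. Fix a small constant $\eta$. If $\|z-z_*\|<\eta$, then every $P_j\le C\eta$, so $\partial_s\Psi\le-1/2$. This contradicts (9).

Otherwise, only consecutive weights are nonzero together, so (P1) and (9) give $w_j\|\nabla^SP_j\|\le Cc_1/R$ for each $j$. For small $c_1$, (P2) shows that either $1-P_j\le\eta$ or $w_j\le\eta^2$. In the second case $|w_j'|\le C\sqrt{w_j}\le C\eta$, because $w_j\ge0$ has a bounded second derivative. Therefore

$$1-P=\sum_jw_j(1-P_j)\le C\eta,\qquad|\partial_sP|=\Big|\sum_jw_j'(1-P_j)\Big|\le C\eta.$$

Thus $\partial_s\Psi\ge1/2$, which again contradicts (9).

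*The range $3\le s\le5$.* Here

$$\partial_s\Psi=2P_2-1+w_3'\varphi(u_R)\hat f+\zeta',$$

and the term containing $\hat f$ is at most $1/4$ in absolute value for small $\delta$. By (9), $P_2<3/4$. Hence $\varphi(u_R)=1$ near $z$, and $\Lambda:=8s\vartheta'(4u_R)$ lies in $[c,C]$. The spherical gradient is

$$\nabla^S\Psi=\Lambda\nabla^Su_R+w_3\mathrm D\Pi^\top\nabla\hat f(y).$$

Splitting it orthogonally as in (7) gives

$$\sqrt W\le\frac{Cc_1}R,\qquad\Big\|\frac{\Lambda y}{R\langle y\rangle}+w_3\nabla\hat f(y)\Big\|\le\frac{Cc_1}R.\tag{10}$$

If $\|y\|\ge\rho\ge1$, then by (6) the vector in (10) has radial component at least $\Lambda/(\sqrt2R)$. This is impossible for small $c_1$. So $\|y\|<\rho\le\delta R$, which gives $u_R\le Cc_1^2+\delta$ and $P_2\le1/4$.

If $s\le4$, it follows that $\partial_s\Psi\le-1/4$, contradicting (9). Therefore $s>4$, so $w_3=1$ and $a=1$. Now (6) and (10) give $\|\nabla f(y)+\mu y\|\le C/R\le C\epsilon$.

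**Step 5: Global versions.** For $s\ge6$, the function depends only on the distance to $o$.

On a Hadamard manifold, continue $\zeta$ with a constant positive slope. Hessian comparison bounds $\nabla^2h$, and no new $\epsilon$-solution appears.

On the sphere, use a constant minus the same construction on the antipodal ball. Join the two balls by a function of the distance to $o$ whose slope lies in $[c,C]$ and whose higher derivatives are bounded. Step 4 applies to both balls.

On a Stiefel manifold with the Euclidean metric, compose the function on the sphere with $X\mapsto x:=Xe_1$. The covariant derivatives of this map are bounded independently of the dimension, because the tangent projector $Z\mapsto Z-X\operatorname{sym}(X^\top Z)$ has bounded derivatives. Each $v\perp x$ lifts to $(vx^\top-xv^\top)X$, whose norm is at most $\sqrt2\|v\|$. So an $\epsilon$-solution projects to a $\sqrt2\epsilon$-solution on the sphere, which only changes the constant in (9). ∎

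## Appendix D. Proof of Theorem 3

We first record a bounded Euclidean instance. It uses the chain of [9] and the gating of [8]. We include the proof because the algorithm here may choose its indices.

**Lemma 3 (Euclidean chain).** *Let $1\le m\le n$ and $T\ge1$ be integers, let $\Lambda\ge1$, and let $d\ge T+320\Lambda^2T(mT+1)$. There are random smooth functions $g_1,\dots,g_n$ on $\mathbb R^d$, with average $g$, such that:*

(i) *$|g|\le CT$, $\|\nabla g\|\le C\sqrt T$, and $\|\mathrm D^lg\|\le C$ for $2\le l\le q$. Also, $\mathbb E_i\|\mathrm D^l(g_i-g)\|^2\le C(m-1)$ for $l=0,1,2$.*

(ii) *Suppose an algorithm makes at most $mT/16$ queries, each returning all derivatives of one $g_i$ at one point. Suppose its queries and its output $y$ have norm at most $\Lambda$. With probability at least $0.7$, some unit vector $e$ satisfies $|\langle e,y\rangle|<1$ and $\langle\nabla g(y),e\rangle<-1$.*

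*Proof.* Draw a uniformly random orthonormal family $e_1,\dots,e_T$. Write $v_j=\langle e_j,y\rangle$ and $v_0=1$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

$$\ell_j=\psi(-v_{j-1})(4-2\arctan v_j)-\psi(v_{j-1})(4+2\arctan v_j),$$

$$\Theta_j=1-\psi\Big(\sum_{l\ge j}\gamma(v_l)\Big),\qquad\gamma(t)=\psi(8t^2).$$

Fix $m$ disjoint groups of $\lfloor n/m\rfloor$ indices, and put $w=n/\lfloor n/m\rfloor$. Draw groups $I_1,\dots,I_T$ independently and uniformly, and set

$$g=\sum_j\ell_j,\qquad g_i=g+\sum_j\big(w\mathbf 1_{\{i\in I_j\}}-1\big)\Theta_j\ell_j.$$

Each $\ell_j$ has bounded derivatives and involves two consecutive coordinates, which gives the bounds on $g$. Since $\gamma'^2\le C\gamma$, each $\Theta_j$ has bounded first and second derivatives. On the support of $\Theta_j\ell_j$ we have $|v_{j-1}|\ge1/2$, and $|v_l|\le8^{-1/2}$ for all $l\ge j$. These supports are therefore disjoint. Finally, $\mathbb E_i(w\mathbf 1_{\{i\in I_j\}}-1)^2=w-1\le3(m-1)$. This proves (i).

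Every partial derivative $\partial\ell_j/\partial v_l$ is nonpositive. If $|v_T|<1$, the first $j\ge1$ with $|v_j|<1$ thus satisfies $\partial g/\partial v_j\le-2/(1+v_j^2)<-1$. It remains to show that the output has $|v_T|<1$ with probability at least $0.7$.

Near a point with $|v_l|<1/4$ for all $l>k$, where $k<T$, we have

$$g_i=\sum_{j\le k}\Big[\ell_j+(w\mathbf 1_{\{i\in I_j\}}-1)\Theta_j^{(k)}\ell_j\Big]+w\mathbf 1_{\{i\in I_{k+1}\}}\ell_{k+1},\tag{11}$$

where $\Theta_j^{(k)}$ omits the coordinates beyond $k$. Consider an auxiliary oracle with a counter $k$, initially $0$, that answers using the right side of (11). If $i\in I_{k+1}$, it also discloses $e_{k+1}$ and $I_{k+1}$, and increments the counter. It stops when $k=T$.

Given the auxiliary history, each undisclosed $e_l$ is uniform on the unit sphere orthogonal to the disclosed vectors. For the next query or the output $y$, Chebyshev's inequality gives

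$$\mathbb P(|\langle e_l,y\rangle|\ge1/4)\le16\Lambda^2/(d-T).$$

By a union bound, none of these events occurs, except with probability $1/20$. When none occurs, the true and auxiliary runs agree until the auxiliary oracle stops.

Call the period between increments a stage. At the start of a stage, $I_{k+1}$ is uniform and independent of the past, and each miss excludes at most one group. So the stage ends in fewer than $m/8$ queries with probability at most $1/8$. Completing $T$ stages within $mT/16$ queries requires at least $T/2$ such short stages. By Markov's inequality, this has probability at most $1/4$. Hence $|v_T|<1/4$ at the output with probability at least $1-1/4-1/20=0.7$. ∎

**Proof of Theorem 3.** Let $\beta=c_3Lr^{p+1}$. Choose $c_3$ so that the known term of the folding, $-\beta a$ or $\beta h$, has $q$-th derivative at most $L/2$. Next choose a large constant $K$, and finally a small $c$. Set

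$$
\begin{array}{lll}
\text{(a)}&m=\max\{1,\lfloor cN\rfloor\},&\lambda=K^2\sqrt m\,\epsilon/L,\\
\text{(b)}&m=\max\{1,\lfloor cN'\rfloor\},&\lambda=K^2\epsilon/L,\\
\text{(c)}&m=1,&\lambda=(K^2\epsilon/L)^{1/p}.
\end{array}
$$

The hypotheses give $\epsilon\le c^2Lr^p$. Together with the definition of $N$, this gives $\lambda\le r$ in each case. Thus $T:=\lfloor\Delta/(K^2\epsilon\lambda)\rfloor\ge1$. Apply Lemma 3 with $\Lambda=\beta/(\epsilon\lambda)$, and put

$$f_i(y)=K\epsilon\lambda\,g_i(y/\lambda).$$

Both $d$ and the dimension required in (2) are polynomial in $N'$ and $Lr^p/\epsilon$.

*The folded instance belongs to the class.* In each case $\epsilon/\lambda\le Lr^{p-1}/K^2$. Lemma 3(i) gives

$$|f|\le\frac{C\Delta}K,\qquad\|\nabla f\|\le G:=CK\epsilon\sqrt T\le\frac CK\sqrt{\Delta Lr^{p-1}},\qquad\|\mathrm D^lf\|\le\frac CKLr^{p+1-l}\quad(2\le l\le q).$$

For small $c$, the hypotheses of Theorems 1 and 2 hold, and $20\Delta\le\beta/4$. Fold each component with the same maps. For large $K$, the gap is at most $2\sup|f|\le\Delta$, and (3) gives $\|\nabla^qF\|\le L/2+CL/K$.

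For $l\le2$, the root mean square of $\|\mathrm D^l(f_i-f)\|$ is at most $CK\epsilon\lambda^{1-l}\sqrt{m-1}$. Using (3) and $\lambda\le r$, we obtain

$$\mathbb E_i\|\operatorname{grad}F_i-\operatorname{grad}F\|^2\le CK^2\epsilon^2(m-1)\le\sigma^2.$$

In case (a), we also obtain

$$\big(\mathbb E_i\|\nabla^2(F_i-F)\|^2\big)^{1/2}\le CK\epsilon\sqrt m/\lambda=CL/K.$$

So the folded instance belongs to the required class.

*The folded instance is hard.* Simulate a Riemannian algorithm using at most one query to $g_i$ per query, at a point of norm at most $\Lambda$. A successful output decodes to a point $y$ with $\|y/\lambda\|\le\Lambda$ and

$$\|\nabla f(y)+\mu y\|\le C\epsilon,\tag{12}$$

where $C$ does not depend on $K$. Here $\mu=0$ for Theorem 1. For Theorem 2,

$$\mu\lambda\le CK^2\epsilon^2T\lambda/\beta\le C\epsilon\Delta/\beta\le\epsilon.$$

Suppose the algorithm makes at most $mT/16$ queries. By Lemma 3(ii), with probability at least $0.7$, some unit vector $e$ satisfies

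$$\langle\nabla f(y)+\mu y,e\rangle<-(K-1)\epsilon.$$

For large $K$ this contradicts (12). Hence the algorithm succeeds with probability at most $0.3$ on some instance. Substituting $m$ and $\lambda$ into $mT/16$ gives the three bounds.

For the online statements, take $n=m$ and sample indices uniformly. An IFO algorithm can simulate this oracle, including the reuse of samples. ∎

## Appendix E. Proof of Corollary 3.1

The lower bounds follow from Theorem 3 and Lemma 1(ii). For the upper bounds we follow the analysis of R-SRG in [1], and also keep track of function values.

Use step size $\eta=1/(2L)$ and reference batch size $B=\min\{n,\lceil160\sigma^2/\epsilon^2\rceil+1\}$. Let the mini-batch size and the epoch length both be $b=\lceil\sqrt B\rceil$. Let $v_t$ be the recursive gradient estimator, and $e_t=v_t-\operatorname{grad}F(x_t)$. Smoothness gives

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\operatorname{grad}F(x_t)\|^2+\frac\eta2\|e_t\|^2-\frac\eta4\|v_t\|^2.$$

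The transported error increments are martingale differences. As in [1, Lemma 2],

$$\mathbb E\|e_t\|^2\le\frac{L^2\eta^2}b\sum_j\mathbb E\|v_j\|^2+\frac{\epsilon^2}{160},$$

where $j$ ranges over the earlier steps of the current epoch. Summing over complete and partial epochs, we get for every $t$

$$\mathbb EF(x_t)+\frac\eta2\sum_{j<t}\mathbb E\|\operatorname{grad}F(x_j)\|^2\le F(x_0)+\frac{t\eta\epsilon^2}{320}.$$

Stop after $T=\lceil80\Delta/(\eta\epsilon^2)\rceil$ steps, and return a uniformly chosen iterate $x$ among $x_0,\dots,x_{T-1}$. Then

$$\mathbb E\|\operatorname{grad}F(x)\|^2\le\epsilon^2/20,\qquad\mathbb EF(x)-\inf F\le2\Delta.$$

By Markov's inequality, $x$ is an admissible $\epsilon$-solution with probability at least $0.85$. The cost is $\mathcal O(B+\sqrt BL\Delta/\epsilon^2)$. In case (i), $B=\mathcal O(N)$ and $\sqrt N\le Lr/\epsilon\le L\Delta/\epsilon^2$. This proves (i).

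For (ii), it suffices to show that $\sigma^2$ can always be replaced by $\min\{\sigma^2,CkL^2\}$. Represent a point by an orthonormal $\ell\times k$ matrix $U$. Choose another orthonormal $\ell\times k$ matrix $V$ with $V^\top U=0$. The geodesic $U\cos t+V\sin t$, $0\le t\le\pi$, is closed and has length $\pi\sqrt k$.

A matrix $Z$ with $U^\top Z=V^\top Z=0$ is parallel along this geodesic. The representative changes from $U$ to $-U$, so transport around the loop sends $Z$ to $-Z$. Being an isometry, the transport also preserves the orthogonal complement of these matrices. Average smoothness along the loop therefore gives

$$4\,\mathbb E_i\|(I-VV^\top)\operatorname{grad}F_i\|^2\le\pi^2kL^2.$$

Averaging over $V$ multiplies $\|\operatorname{grad}F_i\|^2$ by $1-k/(\ell-k)$, which is at least $1/2$ for $\ell\ge3k$. Hence $\mathbb E_i\|\operatorname{grad}F_i\|^2\le\pi^2kL^2/2$. The argument for (i) now applies with $r=\sqrt k$. ∎
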